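# Tight Probe–Space Trade-offs for Differentially Private Sets with Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many memory cells a query must read in a differentially private (DP) representation of a set of size $k$. Patel, Persiano, Seo and Yeo reach the optimal error $1/(e^\epsilon+1)$ with $1.05k$ field elements and logarithmically many reads. We determine the trade-off between reads and space for large universes, in the limit where the error $2^{-w}$ tends to zero, a cell holds $w$ bits, and $\delta=o(1)$.

At optimal privacy, the best load (elements per cell) for $t$ adaptive probes is exactly the $t$-ary cuckoo hashing threshold. In particular, $1.05k$ cells can be decoded with four probes and cannot be decoded with three. If $\epsilon$ exceeds its optimal value by a constant $\Delta$, then $(1+\beta)k$ cells require $(1+o(1))\ln(1/\beta)/(1+\Delta)$ probes as $\beta\to0$. For $\Delta>0$ we match this with a pure DP construction, whose encoder is not efficient. Without privacy, two probes suffice for every $\beta>0$. The lower bounds apply to arbitrary decoders, and rest on showing that privacy prevents an encoder from spreading its elements evenly over memory.

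## 1 Introduction

Suppose that we wish to publish a set $S$ of at most $k$ elements from a large universe $U$, so that anyone can test membership while each element remains differentially private. Some answers must be wrong. Under $\epsilon$-DP, the smallest possible error probability is $\alpha=1/(e^\epsilon+1)$. A published set may be stored by many parties and queried many times, so both its size and the cost of a query matter.

Randomized response on the indicator vector of $S$ has optimal error and reads one bit per query, but it occupies $|U|$ bits. Patel, Persiano, Seo and Yeo [20] obtain the same error under $(\epsilon,\delta)$-DP by solving a random linear system over a field of size $1/\alpha$. They store $1.05k$ field elements, and a query reads $O(\log(1/\delta)+\log k)$ of them. They also show that about $k$ field elements are necessary when $\alpha$ is small. Their lower bounds do not involve the decoding time.

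Without privacy, there is a simple way to be both small and fast. One stores a perfect hash function for $S$, which takes $O(k)$ bits [16], and a fingerprint of $\log(1/\alpha)$ bits for each element. Queries take constant time, and the relative space overhead vanishes as $\alpha\to0$. A perfect hash function does reveal information about $S$. Still, it takes only $O(1)$ bits per element, while $\epsilon$ is large in this regime. One might therefore hope to make it private at almost no cost.

We show that no such technique exists, and we determine what can be achieved instead.

### 1.1 Our results

We work in the cell-probe model with free random hash functions. An encoding has $m$ cells of $w$ bits, and a query adaptively probes at most $t$ of them. An encoding may also have a data-dependent *header* that queries read for free. We call $k/m$ the *load* and $m/k-1$ the *overhead*.

As in [20], one cell holds one field element and the target error is $2^{-w}$. The optimal privacy parameter for this error is
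$$\epsilon_0=\ln(2^w-1).$$
Our asymptotic statements concern the **large-field regime**. This means that
$$w\to\infty,\qquad k/w^3\to\infty,\qquad |U|/(k2^w)\to\infty,$$
and that the error is at most $(1+o(1))2^{-w}$. The parameter $w$ may grow arbitrarily slowly, or as $\Theta(\log k)$. Large $w$ is also where the upper and lower space bounds of [20] come within the factor $1.05$ of each other.

Let $\psi(x)=x+(1-x)\ln(1-x)$ and
$$c_t^*=\inf_{0<x<1}\frac{\psi(x)}{x^t}.$$
These constants are the load thresholds of $t$-ary cuckoo hashing [5, 12].

| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $1/c_t^*$ | $\infty$ | 2 | 1.089 | 1.024 | 1.008 |

We begin with the constructions. The first one runs the mechanism of [20] on sparse rows. The second uses a new framework that turns spare privacy budget into load balancing.

**Theorem 1.1 (Approximate-DP).** *Fix $t\ge2$ and $0<c<c_t^*$. For every $w\ge2$ and all large $k$, there is an $(\epsilon_0,O(k^{-1/2}))$-DP representation with error $2^{-w}$, $t$ probes, $\lceil k/c\rceil$ cells and a header of $O(1)$ expected bits.*

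**Theorem 1.2 (Pure-DP).** *Fix $\Delta>0$ and $\eta>0$. In the large-field regime, each of the following is achieved by an $(\epsilon_0+\Delta)$-DP representation with no header. No bound on the encoding time is claimed.*

*(a) Two probes and overhead at most $1/(e^\Delta-1)+\eta$.*

*(b) For fixed $t\ge2$, load at least $c_t^*-\eta$ with $t+1$ probes, one of which goes to a table of $o(k)$ cells.*

*(c) For fixed $t\ge t_0(\Delta,\eta)$, overhead at most $e^{-(1+\Delta-\eta)t}$ with $t$ probes.*

**Lower bounds.** Our main results show that adaptive or non-linear decoding cannot do better, even with a long free header.

**Theorem 1.3 (Probe–space trade-off).** *Fix $t\ge1$. In the large-field regime, every $(\epsilon_0+o(1),o(1))$-DP representation with $t$ probes and a header of $o(kw)$ bits has load at most $c_t^*+o(1)$.*

**Theorem 1.4 (Probe–space–privacy trade-off).** *Fix $t\ge1$ and $\Delta\ge0$. In the large-field regime, every $(\epsilon_0+\Delta,o(1))$-DP representation with $t$ probes and a header of $o(kw)$ bits has overhead at least $e^{-(1+\Delta)t}-o(1)$.*

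Theorems 1.1 and 1.3 identify the optimal load for every fixed $t$. Since $1/c_4^*<1.05<1/c_3^*$, the space usage of [20] calls for exactly four probes in this regime.

More generally, fix $\Delta\ge0$ and take the large-field limit first. The least number of probes that permits overhead $\beta$ is then
$$(1+o(1))\,\frac{\ln(1/\beta)}{1+\Delta}\qquad\text{as }\beta\to0.$$
The upper bound is Theorem 1.2(c) for $\Delta>0$ and Theorem 1.1 for $\Delta=0$.

A slack of $\Delta$ is the same as an error about $e^\Delta$ times the optimum. So in this regime, no representation combines constantly many probes, vanishing overhead, and error within a constant factor of optimal. Our constructions show that any two of the three are possible.

The method also determines the best load of $t$-probe oblivious key-value stores with long values and vanishing error (Theorem 4.2). The construction in [20] builds on this primitive.

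### 1.2 Related work

**Space under privacy.** Guo and Li [15] determine the optimal space of filters with two-sided error when decoding time is unrestricted. Separations between private and non-private working memory appear in [7, 10]. Our encoder has unlimited working memory, and the separation concerns the published object.

**Filters and retrieval.** Filters from sparse linear systems go back to work such as [6]. The lower bound closest to ours is due to Hu, Kuszmaul, Liang, Yu, Zhang and Zhou [17]. When cells and fingerprints both have $w=\Theta(\log k)$ bits, they show that a non-private filter with $t$ probes wastes $ke^{-O(t)}$ *bits*, and that this is essentially tight. We show that a private filter wastes $ke^{-O(t)}$ *cells*, which is a factor $w$ more.

We borrow their idea of comparing the cells probed by the stored elements with those probed by a random set. In their setting, the encoder can make the two differ by spending $O(k)$ bits. Under privacy, even $o(kw)$ free bits do not help. Describing only a subset of the cells, as we do, is the cell-sampling technique [19].

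**Thresholds.** Cuckoo hashing and random sparse linear systems have the same thresholds [5, 8, 12, 21], and spatially coupled hypergraphs attain them too [22]. We need a threshold inequality for arbitrary edge distributions (Lemma C.4). We prove it as a tool and claim no priority for it. Yeo [23] proves lower bounds for cuckoo hashing with small failure probability, which also cover key-value stores built on cuckoo hashing.

## 2 Preliminaries

**Notation.** We write $\log$ for the base-2 logarithm, $n=|U|$ and $q=2^w$. The field with $q$ elements is $\mathbb F$. We abbreviate $S\cup\{u\}$ and $S\setminus\{u\}$ to $S+u$ and $S-u$.

**Set representations.** Let $R$ be public randomness that is independent of the input. It contains all hash functions and any coins of the decoder.

**Definition 2.1.** On input $S\subseteq U$ with $|S|\le k$, the encoder uses $R$ and private coins to output $Z$. This consists of $m$ cells of $w$ bits and a header from a prefix-free set of strings. On query $u$, the decoder sees $R$ and the header, adaptively reads at most $t$ cells, and outputs a bit. The *error* is at most $\alpha$ if, for all $S$ and $u$, this bit differs from $\mathbf 1_{u\in S}$ with probability at most $\alpha$.

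Header lengths are measured in expectation, for the worst input. The definition of error in [20] also constrains several queries jointly. Our lower bounds need only Definition 2.1, and the mechanism of Theorem 1.1 satisfies both definitions.

**Definition 2.2.** Let $Y_S=(R,Z)$ be the release on input $S$. The representation is $(\epsilon,\delta)$-DP if
$$\Pr[Y_S\in E]\le e^\epsilon\Pr[Y_{S'}\in E]+\delta$$
for all events $E$ and all inputs $S,S'$ that differ by adding or removing one element.

**Known results.** We have $c_1^*=0$ and $c_2^*=1/2$. For $t\ge3$, the infimum defining $c_t^*$ is attained at $x=1-e^{-\lambda}$, where $\lambda x/\psi(x)=t$. This gives the usual formula $c_t^*=\lambda/(tx^{t-1})$. Since $\lambda=t-o(1)$ as $t\to\infty$, we also get $1-c_t^*\le1-\psi(x)=e^{-(1-o(1))t}$.

**Fact 2.3** ([11] for $t=2$; [8, 21] for $t\ge3$). *Fix $c<c_t^*$. Then $\lfloor cm\rfloor$ independent uniform vectors of weight $t$ in $\mathbb F_2^m$ are linearly independent with probability $\Omega(1)$ as $m\to\infty$.*

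**Fact 2.4** (Efron [9], integer form). *Let $W_1,\dots,W_M$ be independent integer-valued variables with log-concave distributions. If $f$ is bounded and non-decreasing in each coordinate, then $\mathbf E[f(W_1,\dots,W_M)\mid\sum_iW_i=j]$ is non-decreasing in $j$.*

## 3 Differentially private sets

### 3.1 Framework from placement rules

All our mechanisms begin with the subsampling step of [20], which we restate in a general form.

**Lemma 3.1.** *Let $B_T$ be the law of the release of a base mechanism on input $T$. Suppose that $B_{T+u}(E)\le(e^\epsilon+1)B_T(E)+\delta$ for all inputs $T,T+u$ and all events $E$. Then deleting each element independently with probability $e^{-\epsilon}$ and running the base mechanism is $(\epsilon,\delta)$-DP.*

*Proof.* Let $P_S$ be the resulting law and let $u\notin S$. Conditioning on whether $u$ is deleted gives $P_{S+u}(E)\ge e^{-\epsilon}P_S(E)$ and
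$$P_{S+u}(E)\le\big(e^{-\epsilon}+(1-e^{-\epsilon})(e^\epsilon+1)\big)P_S(E)+\delta=e^\epsilon P_S(E)+\delta.\qquad\square$$

In [20], a hash function dictates the row of each element. We give the encoder some choice. Each small group of elements has a *pilot* cell that selects their rows, as in hash-and-displace [2]. The encoder then outputs a uniformly random valid memory state, pilots included.

Adding an element shrinks the set of valid states. It loses a factor $q$ to the new equation, and a further factor because the new row must fit with the others. The following definition bounds the second factor by $K$. Put $N=\lceil w^3+w^{5/2}\rceil$.

**Definition 3.2.** A *$(t,K,\beta)$-placement rule* specifies the following for each large $w$.

- A distribution $\nu$ on a set $\Omega$ of at most $2^{\mathrm{poly}(w)}$ *placements*.
- For each placement, a row in $\mathbb F^{m_0}$ with at most $t-1$ non-zero entries, where $m_0\le(1+\beta+o(1))N$.
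- A non-empty family of *admissible* tuples of placements, closed under reordering and deletion. The rows of an admissible tuple must be linearly independent.

Let $a_j$ be the probability that $j$ independent samples from $\nu$ are admissible. We require $a_{j+1}\ge a_j/K$ for all $j<N$.

**Theorem 3.3.** *Fix $t$, $\beta$ and $1<K<e^\Delta$. In the large-field regime, a $(t,K,\beta)$-placement rule yields an $(\epsilon_0+\Delta)$-DP representation with $t$ probes, no header and overhead at most $\beta+o(1)$.*

The mechanism and its analysis are in Appendix A.

### 3.2 Approximate differentially private sets

At optimal privacy we use uniformly random 0/1 rows of weight $t$. Such rows have the same rank over $\mathbb F$ as over $\mathbb F_2$.

**Lemma 3.4.** *Fix $t\ge2$ and $0<c<c_t^*$, and let $m=\lceil k/c\rceil$. Let $a_j$ be the probability that $j$ random rows are linearly independent. Let $s_j$ be the probability that row $j+1$ lies in the span of the first $j$. Then $a_k=\Omega(1)$. Moreover, $s_j$ and $1-a_{j+1}/a_j$ are $O(k^{-1/2})$, uniformly in $j<k$.*

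*Proof.* Choose $c<c'<c_t^*$ and take $k'=\lfloor c'm\rfloor$ rows. Let $D$ be $k'$ minus their rank. Fact 2.3 gives $a_k\ge\Pr[D=0]=\Omega(1)$.

Changing one row changes $D$ by at most one, so $\mathrm{Var}\,D\le k'$. Since $\Pr[D=0](\mathbf ED)^2\le\mathrm{Var}\,D$, we get $\mathbf ED=O(\sqrt k)$. The $s_j$ are non-decreasing and $\sum_{j<k'}s_j=\mathbf ED$. Hence $s_j\le\mathbf ED/(k'-k)=O(k^{-1/2})$ for $j<k$. Finally, $a_j-a_{j+1}\le s_j$. $\square$

*Proof of Theorem 1.1.* The public randomness consists of a hash function $h:U\to\mathbb F$ and independent row functions $\mathsf{Row}_1,\mathsf{Row}_2,\dots$.

The encoder subsamples $S$ to a set $T$ as in Lemma 3.1. It finds the least index $J(T)$ for which the rows of $T$ are independent, and writes it in unary as the header. It then stores a uniformly random $\mathbf x\in\mathbb F^m$ satisfying $\mathsf{Row}_{J(T)}(u)\cdot\mathbf x=h(u)$ for all $u\in T$. The decoder accepts $u$ if this equation holds. The header has expected length at most $1/a_k=O(1)$.

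Given $T$, the elements outside $T$ are accepted independently with probability $1/q$. So errors are independent across queries, and a member is rejected with probability $(1-1/q)/(q-1)=1/q$.

For privacy, let $u\notin T$ and $j=|T|$. We have $J(T+u)\ne J(T)$ with probability $1-a_{j+1}/a_j=O(k^{-1/2})$. Otherwise, the solutions for $T+u$ form a $1/q$ fraction of those for $T$. As $q=e^{\epsilon_0}+1$, Lemma 3.1 applies. $\square$

### 3.3 Pure differentially private sets

With uniform rows, a cell goes unused with probability about $e^{-t}$. To do better, we sort elements into bins of capacity $C$, where $1\ll C\ll t$, and keep the bins nearly full. A privacy factor of $K$ lets us make a bin empty with probability only about $(eK)^{-C}$.

We attach each cell to about $t/C$ bins through a fixed sparse graph, in the spirit of erasure quantization [18]. A cell then goes unused with probability about $(eK)^{-t}$. Appendix B turns this into a proof of the following statement.

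**Theorem 3.5.** *Fix $1<K'<K$. For every large $t$, there is a $(t,K,\beta_t)$-placement rule, where $\beta_t\le(eK')^{-(1-o(1))t}$ as $t\to\infty$.*

*Proof of Theorem 1.2.* We apply Theorem 3.3 with $K$ close enough to $e^\Delta$.

For (a), a placement is a uniform unit vector of length $m_0=\lceil NK/(K-1)\rceil$, and a tuple is admissible if its entries are distinct. Then $a_{j+1}/a_j=1-j/m_0\ge1/K$.

For (b), a placement is a uniform row of weight $t$, and admissible means linearly independent. Lemma 3.4, with $N$ in place of $k$, verifies the rule. The extra probe reads one of the $o(k)$ pilots.

For (c), use Theorem 3.5 with $K'$ close enough to $K$. $\square$

## 4 Lower bounds

**Private sets.** Draw $S$ at random, and let $A$ be the set of all elements that the decoder accepts. Once the release is fixed, each element of $A$ has a definite set of probed cells, however adaptive the decoder is.

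Privacy limits the posterior odds of each element to $e^\epsilon$ times its prior odds. So, given the release, $S\cap A$ is essentially contained in an independent sample of $A$ with about $e^\epsilon\alpha k$ elements. At optimal privacy $e^\epsilon\alpha\approx1$, and the stored elements probe memory as if they had been drawn independently.

Above load $c_t^*$, independent probe sets crowd into some region that has fewer cells than elements. That region holds too few bits to make the decoder accept all of them.

The next theorem makes this precise for finite parameters and any cell size. We prove it in Appendix C.

**Theorem 4.1.** *Consider an $(\epsilon,\delta)$-DP representation with $k\ge2$, error at most $\alpha$, $m$ cells of $w$ bits, $t$ probes and header length $H$. Put $\kappa=k-k^{2/3}$, $p=\kappa/n$ and $\tau=\exp(-k^{1/3}/2)$. Assume that $\alpha+p<1$, and let*
$$v=\log\frac1{\alpha+p},\qquad K=\max\Big\{1,\frac{e^\epsilon(\alpha+p)}{1-p}\Big\},\qquad\Lambda=H+m+\kappa\log e+(\alpha+\tau)\kappa v.$$
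*Then, for every $x\in(0,1)$,*
$$\kappa v\le\max\{v,w\}\Big(\kappa K(1-x^t)+m\psi(x)+\kappa(\delta+\tau)\Big)+\Lambda,\tag{1}$$
$$\kappa v\le w\Big(m-m(eK)^{-t\kappa/m}+t\kappa(\delta+\tau)\Big)+\Lambda.\tag{2}$$

*Proof of Theorems 1.3 and 1.4.* Both claims hold trivially along subsequences with $m/k\to\infty$, so assume $m=O(k)$. Take $\alpha=(1+o(1))2^{-w}$. Then $p=o(\alpha)$, $v=w+o(1)$ and $\Lambda=o(kw)$.

In Theorem 1.3 we have $K=1+o(1)$. So (1) gives $kx^t\le m\psi(x)+o(k)$ for each fixed $x$, and we take the infimum over $x$.

In Theorem 1.4 we have $K=e^\Delta+o(1)$. Inequality (2) first gives $k/m\le1+o(1)$. Substituting this into its exponent gives $k/m\le1-e^{-(1+\Delta)t}+o(1)$, which implies the claim. $\square$

Cells that are wider by a constant factor do not remove the barrier. If $w=(\ell+o(1))v$ for a constant $\ell$, the same use of (2) bounds $kv/(mw)$ by $1-(eK)^{-\ell t}+o(1)$.

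**Oblivious key-value stores.** Such a store [3, 13] encodes $k$ distinct keys together with $w$-bit values, and decoding a stored key returns its value. When the values are uniformly random, the releases for any two key sequences must be indistinguishable.

**Theorem 4.2.** *Fix $t$, and let $w$, $k$ and $n/k$ tend to infinity. Consider a store with $m$ cells of $w$ bits, $t$ adaptive probes, a header of $o(kw)$ bits, error $o(1)$ per key and distinguishing advantage $o(1)$. Then $k/m\le c_t^*+o(1)$. For $t\ge2$, every load below $c_t^*$ is attainable under these conditions.*

The proof is in Appendix D. Its distinguisher only runs the decoder and computes a matching. So, for efficient decoders, the bound already follows from obliviousness against non-uniform polynomial-time tests.

## 5 Conclusions

In the large-field regime, optimal privacy removes the advantage of adaptive decoding, and sparse linear systems achieve the best load for each number of probes. An additional privacy budget of $\Delta$ divides the number of probes needed for a small overhead by $1+\Delta$.

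**Limitations.** The term $\Lambda$ costs a few bits per element. Our thresholds are therefore sharp only for large $\epsilon$, and they do not settle the range $\epsilon\le6$ tested in [20]. The pure constructions are cell-probe existence results. They use a fixed data-independent table of size $2^{O(w)}$, and we give no efficient encoder for them. We assume fully random hash functions throughout. For fixed $t$ and $\Delta>0$, the exact optimal load remains open.

## A Proof of the framework

We prove Theorem 3.3. Let $\epsilon=\epsilon_0+\Delta$, $G=\lceil w^{5/2}\rceil$ and $L=\lceil8w/\log w\rceil$.

**Decoding.** The memory has $\lceil k/w^3\rceil$ blocks. Each block consists of $G$ pilot cells and a vector $\mathbf x\in\mathbb F^{m_0}$. This is at most $(1+\beta+o(1))k$ cells in total.

A public hash function gives each element a uniform *name*. A name consists of a block, a group in $[G]$ and a tag in $[q^2]$. A second public hash function $h$ maps names to $\mathbb F$. A fixed table, shared by all blocks, maps each group, tag and pilot value to a placement.

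The decoder reads the pilot of its group and looks up its placement. It accepts if the row of that placement, multiplied by $\mathbf x$, equals $h(\text{name})$. This takes at most $t$ probes.

**Choice of the table.** Let $Q$ be a set of at most $L$ names from one group, and let $y$ be a tuple of at most $N$ placements. Consider the probability that $y$ together with the placements of $Q$ is admissible. We can compute it for a uniform pilot, or for independent samples from $\nu$. We require that these two values differ by at most $q^{-1/3}$, for all $Q$ and $y$.

Draw the table entries independently from $\nu$. By Hoeffding's inequality, each requirement fails with probability at most $2\exp(-2q^{1/3})$. There are only $2^{\mathrm{poly}(w)}$ requirements, so a suitable table exists. We fix one.

**Counting valid states.** A set $T$ of names in one block *fits* if $|T|\le N$ and each group has at most $L$ names. It is *roomy* if all these inequalities are strict.

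Let $T$ fit. Let $f_i(T)$ be the probability that its placements are admissible when groups $1,\dots,i$ use independent uniform pilots and all other names use independent samples from $\nu$. Thus $f_0(T)=a_{|T|}$.

Let $Q$ be the part of $T$ in group $i$, and condition on the placements $y$ of $T\setminus Q$. If $y$ is not admissible, then no extension of it is. Therefore
$$|f_i(T)-f_{i-1}(T)|\le q^{-1/3}f_{i-1}(T\setminus Q).$$
We also have $a_{|T\setminus Q|}\le K^La_{|T|}$. Induction on $i$, over all fitting sets at once, gives
$$\Big|\frac{f_i(T)}{a_{|T|}}-1\Big|\le(1+q^{-1/3}K^L)^i-1.$$
The right side is $o(1)$ for $i\le G$, because $K^L=2^{o(w)}$.

Let $V(T)$ be the set of block states in which the placements of $T$ are admissible and every name in $T$ is accepted. Admissible rows are independent, so $|V(T)|=f_G(T)\,q^{G+m_0-|T|}$. If $u\notin T$ and $T+u$ fits, then $V(T+u)\subseteq V(T)$. For large $w$,
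$$\frac{|V(T)|}{|V(T+u)|}\le(1+o(1))Kq\le e^\epsilon.\tag{3}$$

**Encoding.** Set $\phi(T)=e^{-2\epsilon}$ if $T$ is roomy, $\phi(T)=e^{-\epsilon}$ if $T$ fits but is not roomy, and $\phi(T)=1$ otherwise.

After subsampling, the encoder treats the blocks independently. Let $T$ be the set of names in a block. With probability $\phi(T)$ the encoder outputs a uniform block state. Otherwise it outputs a uniform state from $V(T)$.

**Privacy.** Fix the hash functions. Adding an element adds at most one name, to one block. By definition,
$$\phi(T)\le\phi(T+u)\le e^\epsilon\phi(T).$$
Together with (3), this shows that each of the two terms in the probability of a state grows by a factor of at most $e^\epsilon$. So Lemma 3.1 applies with $\delta=0$.

**Error.** A non-member shares its name with a member with probability at most $\sqrt w/q^2$. Otherwise its value of $h$ is independent of the encoding, and it is accepted with probability $1/q$.

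Now fix a member. Its block receives at least $N-1$ other elements with probability $e^{-\Omega(w^2)}$, by Chernoff's bound. Some group of that block receives at least $L-1$ other elements with probability at most
$$G\big(e\sqrt w/(L-1)\big)^{L-1}=2^{-(4-o(1))w}.$$
Outside these events the block is roomy. Hence the member is rejected with probability at most $e^{-\epsilon}+e^{-2\epsilon}+o(1/q)\le(1+o(1))/q$. $\square$

## B Proof of the placement rule

We prove Theorem 3.5.

**Parameters.** Set
$$C=\lfloor t^{1/4}\rfloor,\qquad r=C^3,\qquad d=\Big\lfloor\frac{t-1-r}{C+1}\Big\rfloor,\qquad\lambda=K'C.$$
Let $W$ be Poisson with parameter $\lambda$, conditioned on being at most $C$. Write $\mu=\mathbf EW$ and $p_0=\Pr[W=0]$.

Since $\Pr[W=C-i]\le K'^{-i}$, we have $\mu=C-O(1)$. Also $p_0\le C!/\lambda^C\le eC(eK')^{-C}$. Define $\beta=2d^2p_0^{d-2}$. As $t\to\infty$ we have $Cd=(1-o(1))t$, so $\beta\le(eK')^{-(1-o(1))t}$.

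Fix $t$ so large that $\mu/\lambda>1/K$, $\beta\le1/(2C)$ and $C\ge16e^2$. From here on, $o(1)$ refers to $w\to\infty$.

Take $M=\lceil(N+N^{2/3})/\mu\rceil$ bins. Let $N'$ be a most likely value of the sum of $M$ independent copies of $W$. This value has probability at least $1/(CM+1)$, so Hoeffding's inequality gives $N'=\mu M+O(\sqrt{M\log M})$. Thus $N\le N'=(1+o(1))N$. Let $m_0=\lceil(1+\beta)N'\rceil$, which is at most $\min\{2N',(C+1)M\}$.

**The rule.** Choose $d$ independent uniform injections from the cells $[m_0]$ into $[M]\times[C+1]$. Attach each cell to the bins of its $d$ images.

A placement consists of a uniform bin, $r$ independent uniform *extra* cells, and a row. Its *neighbors* are its extra cells and the cells attached to its bin. There are at most $r+d(C+1)\le t-1$ neighbors. The row has independent uniform entries on the neighbors and is zero elsewhere.

A tuple *overflows* if it uses some bin more than $C$ times. It is admissible if it does not overflow and its rows are independent. Given no overflow, the bin loads of $j$ placements are distributed as $M$ independent copies of $W$ conditioned on having sum $j$.

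**Lemma B.1.** *Given no overflow, the rows of $N'$ placements are independent with probability $1-o(1)$, over the placements and the injections.*

*Proof.* The copies of $W$ are conditioned on an event of probability at least $1/(CM+1)$. So by Hoeffding's inequality, the fraction of empty bins is $p_0+o(1)$ with probability $1-o(1)$. Fix such an assignment of placements to bins. The number $M'$ of non-empty bins is at least $N'/C$.

Call a cell *strong* if at least three of its images lie in non-empty bins. A cell fails to be strong with probability at most $\binom d2(p_0+o(1))^{d-2}\le\beta/4+o(1)$. The images of two distinct cells are within total variation distance $O(1/M)$ of being independent. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $(1-\beta/2)m_0\ge N'$ strong cells.

Condition on which images lie in non-empty bins, and select $N'$ strong cells. Within each injection, those images remain uniform without replacement.

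We check Hall's condition for matching the placements to distinct neighbors. Suppose that a set $A$ of $a$ placements has fewer than $a$ neighbors. Then some set $B$ of $b=N'-a+1$ selected cells contains no neighbor of $A$. Let $\gamma=8/C^3$, so that $e^2C^2\gamma\le1/2$. There are three cases.

1. Suppose $a\le\gamma N'$. All extra cells of $A$ lie in some set of $a$ cells. The probability that such an $A$ exists is at most
$$\sum_{1\le a\le\gamma N'}\binom{N'}a\binom{m_0}a\Big(\frac a{m_0}\Big)^{3a}\le\sum_{1\le a\le\gamma N'}\Big(\frac{e^2a}{N'}\Big)^a=o(1).$$

2. Suppose $b\le\gamma N'$. Only $b-1$ placements lie outside $A$, so $B$ is attached to fewer than $b$ non-empty bins. The probability that such a $B$ exists is at most
$$\sum_{1\le b\le\gamma N'}\binom{N'}b\binom{M'}b\Big(\frac b{M'}\Big)^{3b}\le\sum_{1\le b\le\gamma N'}\Big(\frac{e^2C^2b}{N'}\Big)^b=o(1).$$

3. Otherwise $ab\ge\gamma N'^2/2$. The extra cells of $A$ avoid $B$ with probability at most $e^{-rab/m_0}\le e^{-2N'}$. There are at most $4^{N'}$ pairs $(A,B)$, so the total is $o(1)$.

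Hence a matching exists with probability $1-o(1)$. The minor on the matched cells is then a non-zero polynomial of degree $N'$ in the random entries. By the Schwartz–Zippel lemma, it vanishes with probability at most $N'/q=o(1)$. $\square$

**Completing the proof.** By averaging, fix injections for which the conclusion of Lemma B.1 holds. Let $o_j$ be the probability that $j$ placements do not overflow.

Given the bin loads, the probability that the rows are independent is non-increasing in each load. By Fact 2.4 and Lemma B.1,
$$(1-o(1))\,o_j\le a_j\le o_j$$
uniformly for $j\le N'$.

The ratio $o_{j+1}/o_j$ is the expected fraction of non-full bins, given no overflow among $j$ placements. By Fact 2.4 it is non-increasing in $j$.

Write $o_j=j!\,b_j/M^j$, where $b_j$ is the coefficient of $z^j$ in $(\sum_{i\le C}z^i/i!)^M$. The sum of the copies of $W$ equals $j$ with probability proportional to $b_j\lambda^j$. As $N'$ is a most likely value, $\lambda b_{N'}\ge b_{N'-1}$. So for all $j<N'$,
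$$\frac{o_{j+1}}{o_j}\ge\frac{o_{N'}}{o_{N'-1}}\ge\frac{N'}{M\lambda}=\frac\mu\lambda+o(1).$$
Since $\mu/\lambda>1/K$, we get $a_{j+1}\ge a_j/K$ for large $w$. $\square$

## C Proof of lower bounds

We prove Theorem 4.1.

Let $S$ contain each element of $U$ independently with probability $p$. Chernoff's bound gives $\Pr[|S|\ge k]\le\tau$. If $|S|>k$, we encode the empty set instead.

Let $Y$ be the release. It determines the accepted set $A\subseteq U$ and the set $P(u)$ of cells probed on each query $u$. Put $\theta=e^\epsilon p/(1-p)$ and $\delta'=\delta+\tau$. The error guarantee gives
$$\mathbf E|A|\le(\alpha+p)n,\qquad\theta\,\mathbf E|A|\le\kappa K,\qquad\mathbf E|S\cap A|\ge(1-\alpha-\tau)\kappa.\tag{4}$$

**Few cells accept few members.** The first lemma does not use privacy.

**Lemma C.1.** *Let $X\subseteq[m]$ be any function of $(S,Y)$. Let $I$ be the number of $u\in S\cap A$ with $P(u)\subseteq X$. Then*
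$$v\,\mathbf EI\le w\,\mathbf E|X|+H+m+\kappa\log e.$$

*Proof.* A *certificate* $\chi$ consists of a header, an $m$-bit description of a set of cells, and contents for those cells. Certificates form a prefix-free set. Given $R$, let $A_\chi$ be the set of queries that the decoder accepts using $\chi$ alone.

For fixed $R$ and $\chi$,
$$\mathbf E\,2^{v|S\cap A_\chi|}=\big(1+p(2^v-1)\big)^{|A_\chi|}\le\exp(p2^v|A_\chi|).$$
By Kraft's inequality, the sum
$$\sum_\chi2^{-|\chi|}\,2^{v|S\cap A_\chi|}\exp(-p2^v|A_\chi|)$$
has expectation at most one. Keep only the term of the certificate formed from the true header, $X$ and the true contents. By Jensen's inequality, the logarithm of this term has expectation at most zero.

This certificate has $|S\cap A_\chi|=I$, $A_\chi\subseteq A$ and $\mathbf E|\chi|\le H+m+w\,\mathbf E|X|$. Finally, $p2^v\mathbf E|A|\le\kappa$ by (4). $\square$

**Consequences of privacy.** We use privacy only through the next inequality.

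**Lemma C.2.** *For every $u\in U$ and every measurable $g$ with values in $[0,1]$,*
$$\mathbf E[\mathbf 1_{u\in S}\,g(S-u,Y)]\le\theta\,\mathbf E[\mathbf 1_{u\notin S}\,g(S,Y)]+p\delta'.$$

*Proof.* Condition on $T=S-u$, which is independent of whether $u\in S$. If $|T|<k$, integrating the privacy inequality over the level sets of $g$ gives
$$\mathbf Eg(T,Y_{T+u})\le e^\epsilon\,\mathbf Eg(T,Y_T)+\delta.$$
The case $|T|\ge k$ has probability at most $\tau$. Average over $T$ and multiply by $p$. $\square$

The next step is an approximate version of a standard comparison for point processes [14].

**Lemma C.3.** *We can couple $(S,Y)$ with independent Poisson variables $(N_u)_{u\in U}$ of mean $\theta$, which are also independent of $Y$, so that*
$$\mathbf E|\{u\in S:N_u=0\}|\le\kappa\delta'.$$

*Proof.* Order $U$. Let $\pi_u$ be the probability that $u\in S$, given $Y$ and the membership of all earlier elements. Apply Lemma C.2 to $g=\mathbf 1[\pi_u>\theta/(1+\theta)]$. This gives $\mathbf E[((1+\theta)\pi_u-\theta)g]\le p\delta'$. Since $\theta/(1+\theta)\le1-e^{-\theta}$, it follows that
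$$\mathbf E\max\{0,\pi_u-(1-e^{-\theta})\}\le p\delta'.$$

Now sample $Y$ first, and then independent uniform variables $\xi_u\in[0,1]$. Going through $U$ in order, put $u$ in $S$ when $\xi_u\le\pi_u$. This produces the correct law of $(S,Y)$.

Let $N_u$ be a Poisson variable determined by $\xi_u$, and positive exactly when $\xi_u\le1-e^{-\theta}$. Then $\Pr[u\in S,\,N_u=0]\le p\delta'$. Sum over $u$. $\square$

**Independent probes crowd together.** For a multiset $\mathcal H$ of subsets of $[m]$, called edges, define
$$\rho(\mathcal H)=\min_{X\subseteq[m]}\big(|X|+|\{e\in\mathcal H:e\not\subseteq X\}|\big).$$
By König's theorem, this is the size of a largest matching of edges to cells that they contain. Adding an edge increases $\rho$ by zero or one. The proof below is an interpolation argument, similar in spirit to [1].

**Lemma C.4.** *Suppose that all edges have size at most $t$, and that their multiplicities are independent Poisson variables with total mean $\mu$. Then, for every $x\in(0,1)$,*
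$$\mathbf E\rho(\mathcal H)\le\mu(1-x^t)+m\psi(x).$$

*Proof.* The function being minimized is submodular, so it has a largest minimizer $X(\mathcal H)$. Adding an edge $e$ increases $\rho$ exactly when $e\not\subseteq X(\mathcal H)$. In both cases $X(\mathcal H)$ remains a minimizer. Hence $X(\mathcal H)$ can only grow as edges are added.

For $s\in[0,1]$ and $\mathbf y\in[0,\infty)^m$, scale all means by $s$. Then add an independent Poisson number of copies of each edge $\{i\}$, with mean $y_i$. Let $F(s,\mathbf y)$ be the expected value of $\rho$, and let $X$ be the largest minimizer, for the resulting edges. If $\mu_e$ is the original mean of $e$, then
$$\partial_{y_i}F=\Pr[i\notin X],\qquad\partial_sF=\sum_e\mu_e\Pr[e\not\subseteq X].$$

Fix $b>\mu(1-x^t)$ and consider
$$\Psi(s,\mathbf y)=F(s,\mathbf y)-(1-x)\sum_iy_i-bs.$$
Since $0\le F\le m$, the function $\Psi$ attains its maximum. At a maximizer, increasing $y_i$ does not help, so $\Pr[i\in X]\ge x$ for every $i$.

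The events $\{i\in X\}$ are increasing in independent variables. Harris's inequality therefore gives $\Pr[e\subseteq X]\ge x^t$ for every edge $e$. Thus $\partial_s\Psi<0$ at the maximizer, which forces $s=0$.

At $s=0$ only singleton edges remain, and $\rho$ counts the cells that they cover. So
$$F(1,\mathbf 0)-b\le m\max_{y\ge0}\big(1-e^{-y}-(1-x)y\big)=m\psi(x).$$
Let $b$ decrease to $\mu(1-x^t)$. $\square$

**Proof of (1).** Let $\mathcal H$ consist of the edges $P(u)$ for $u\in S\cap A$. Let $\mathcal H'$ contain $N_u$ copies of $P(u)$ for each $u\in A$.

Given $Y$, Lemma C.4 applies to $\mathcal H'$ with $\mu=\theta|A|$. By Lemma C.3 and (4),
$$\mathbf E\rho(\mathcal H)\le\mathbf E\rho(\mathcal H')+\kappa\delta'\le\kappa K(1-x^t)+m\psi(x)+\kappa\delta'.$$

Apply Lemma C.1 to $X=X(\mathcal H)$. For this choice, $\rho(\mathcal H)=|X|+|S\cap A|-I$. We obtain
$$v\,\mathbf E|S\cap A|\le\max\{v,w\}\,\mathbf E\rho(\mathcal H)+H+m+\kappa\log e.$$
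The last inequality in (4) now gives (1). $\square$

**Proof of (2).** For a cell $i$, let $j_i$ be the number of $u\in S\cap A$ that probe it. Let $r_i$ be $\theta$ times the number of $u\in A$ that probe it. Then
$$\mathbf E\sum_ij_i\le t\kappa,\qquad\mathbf E\sum_ir_i\le t\kappa K.$$

We count the cells with $j_i=0$ by the Stein–Chen method [4]. For $r>0$ and integers $j\ge0$, define
$$g_r(j)=\frac{j!}{r^{j+1}}\Pr[\mathrm{Poisson}(r/K)\ge j+1].$$
Set $g_0\equiv0$ and $g_r(-1)=0$. The probability above is at most $(r/K)^{j+1}/(j+1)!$, so $0\le g_r\le1$. Direct substitution gives
$$r\,g_r(j)-j\,g_r(j-1)=\mathbf 1_{j=0}-K^{-j}e^{-r/K}.\tag{5}$$
This also holds for $r=j=0$, and $r_i=0$ implies $j_i=0$.

For each $u$, apply Lemma C.2 to
$$g(T,Y)=\frac{\mathbf 1_{u\in A}}t\sum_{i\in P(u)}g_{r_i}\big(|\{u'\in T\cap A:i\in P(u')\}|\big).$$
Sum over $u$, and bound $\mathbf 1_{u\notin S}$ by one. This gives
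$$\mathbf E\sum_ij_i\,g_{r_i}(j_i-1)\le\mathbf E\sum_ir_i\,g_{r_i}(j_i)+t\kappa\delta'.$$
By (5) and Jensen's inequality,
$$\mathbf E|\{i:j_i=0\}|\ge\mathbf E\sum_iK^{-j_i}e^{-r_i/K}-t\kappa\delta'\ge m(eK)^{-t\kappa/m}-t\kappa\delta'.$$
Finally, apply Lemma C.1 to $X=\{i:j_i>0\}$, for which $I=|S\cap A|$, and use (4). $\square$

## D Proof for oblivious key-value stores

We prove Theorem 4.2. As before, we may assume that $m=O(k)$.

Let $\mathbf u$ and $\mathbf u'$ be independent uniform sequences of $k$ distinct keys. Let $Y$ and $Y'$ be their releases with uniformly random values. Write $\rho(\mathbf u,Y)$ for the value of $\rho$ on the probe sets of the keys $\mathbf u$ under $Y$.

Fix $R$, $\mathbf u$ and a certificate $\chi$ as in Lemma C.1. Let $I_\chi$ count the keys that are decoded correctly from $\chi$ alone. The values are independent and uniform, so $\mathbf E\,2^{wI_\chi}\le2^k$.

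Apply the inequalities of Kraft and Jensen as in Lemma C.1. For the true certificate of a set $X$ attaining $\rho(\mathbf u,Y)$, they give
$$w\,\mathbf EI_\chi\le w\,\mathbf E|X|+H+m+k.$$
Each correctly decoded key is either counted by $I_\chi$ or probes outside $X$. Hence $\mathbf E\rho(\mathbf u,Y)\ge k-o(k)$.

On the other hand, $\mathbf u$ is independent of $Y'$. It can be coupled with a Poisson number of independent uniform keys, of mean $k$, using $O(\sqrt k+k^2/n)=o(k)$ expected insertions and deletions. Lemma C.4 gives
$$\mathbf E\rho(\mathbf u,Y')\le k(1-x^t)+m\psi(x)+o(k).$$

Consider the test that accepts a release with probability $\rho(\mathbf u,\cdot)/k$. By averaging, for some fixed $\mathbf u$ and $\mathbf u'$ it has advantage at least $x^t-m\psi(x)/k-o(1)$. Obliviousness therefore forces $k/m\le\psi(x)/x^t+o(1)$ for every fixed $x$. This proves the lower bound.

For the construction, use the rows of Lemma 3.4. Discard each key whose row is spanned by earlier rows, and store a uniform solution of the remaining equations. Each key is discarded with probability $O(k^{-1/2})$. When the values are uniform, the stored vector is uniform given $R$, whatever the keys are. $\square$
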